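\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\complex}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{M^{-1}}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{A short, elementary proof of convergence\\ for randomized LOBPCG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Epperly, Park, and
Nakatsukasa that LOBPCG with a randomized preconditioner converges
geometrically to the minimum singular vector of a tall matrix. The hypotheses,
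rate, and prefactor are unchanged. The original proof imports the
Knyazev--Neymeyr bound, whose published proofs locate a worst case by
constrained optimization and reduce it to two dimensions. We replace that
analysis by a direct computation of the inner product of two consecutive
residuals, using the inequality $2st\le s^2+t^2$. A variant of the computation
recovers the sharp bounds for preconditioned inverse iteration and
preconditioned steepest descent on every spectral interval.
\end{abstract}

\section{Introduction}

Total least squares, rational approximation, and many other computations call
for a unit vector $v_{\min}$ that minimizes $\norm{Av}$, where
$A\in\complex^{m\times n}$ is tall. Epperly, Park, \& Nakatsukasa \cite{EPN26}
compute this vector with RLOBPCG, which supplies the LOBPCG eigensolver
\cite{Kny01} with the randomized preconditioner of Rokhlin \& Tygert
\cite{RT08}. This paper concerns the proof that their method converges.

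Write $M\coloneqq A^*A$, and denote the \emph{Rayleigh quotient} and the
\emph{residual} of a vector $x\ne0$ by
\[
  \rho(x)\coloneqq\frac{x^*Mx}{x^*x}
  \qquad\text{and}\qquad
  r(x)\coloneqq Mx-\rho(x)x.
\]
Observe that $r(x)\perp x$. In exact arithmetic, RLOBPCG has three stages:
\begin{enumerate}
\item \textbf{Sketch.} Draw $S\in\complex^{d\times m}$ and let
  $N\coloneqq(SA)^*(SA)$. The preconditioner is $N^{-1}$, which \cite{EPN26}
  stores in the factored form $PP^*$.
\item \textbf{Initialize.} Let $v_0=v_{-1}$ be a unit vector minimizing
  $\norm{SAv}$.
\item \textbf{Iterate.} For $k\ge0$, let $v_{k+1}$ be a unit vector minimizing
  $\rho$ over the trial space
  \begin{equation}\label{eq:trial}
    \spn\{v_{k-1},\,v_k,\,N^{-1}r(v_k)\}.
  \end{equation}
\end{enumerate}

\subsection{Illustrative example}

The idea of our proof is easiest to see for a linear system $Mx=f$. Take a
step of preconditioned steepest descent from $x$ to $x'$, with residuals
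$r=Mx-f$ and $r'=Mx'-f$. Exact line search gives $r'\perp N^{-1}r$. If $N$
approximates $M$ to relative accuracy $\eta$, it follows that the residuals
are \emph{nearly orthogonal} in the $M^{-1}$ inner product:
\begin{equation}\label{eq:near}
  |r'^*M^{-1}r|\le\eta\,\dnorm{r'}\dnorm{r},
  \qquad\text{where }\dnorm{y}^2\coloneqq y^*M^{-1}y.
\end{equation}
Since $r'\perp x-x'$, the left-hand side equals $\dnorm{r'}^2$. Hence
$\dnorm{r'}\le\eta\dnorm{r}$.

The residuals of RLOBPCG also satisfy \eqref{eq:near}. We shall see that, once
again, convergence follows from evaluating the two sides.

\subsection{Summary of theoretical results}

The only property of $S$ that matters is the following one, which goes back to
Sarl\'os \cite{Sar06}.

\begin{definition}[Subspace embedding]
We call $S$ a \emph{subspace embedding} for $A$ with \emph{distortion}
$\eta\in[0,1)$ when
\begin{equation}\label{eq:embedding}
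  (1-\eta)\,y^*My\le y^*Ny\le(1+\eta)\,y^*My
  \qquad\text{for every }y\in\complex^n.
\end{equation}
\end{definition}

Our goal is the main theorem of \cite{EPN26}.

\begin{theorem}[RLOBPCG: Convergence]\label{thm:main}
Suppose that $A\in\complex^{m\times n}$ has singular values
$\sigma_1\ge\dots\ge\sigma_n>0$, and put
$\gap\coloneqq(\sigma_{n-1}^2-\sigma_n^2)/\sigma_n^2$. Run RLOBPCG with a
subspace embedding for $A$ of distortion $0\le\eta<\gap/(2+\gap)$. Then, for
every $k\ge0$,
\begin{align}
  \frac{\norm{Av_k}^2-\sigma_n^2}{\sigma_n^2}
    &\le C\cdot\gap\cdot q^{2k},\label{eq:value}\\
  |{\sin\measuredangle(v_k,v_{\min})}|\le|{\tan\measuredangle(v_k,v_{\min})}|
    &\le C^{1/2}\cdot q^k,\label{eq:vector}
\end{align}
where
\[
  C=\frac{2\eta}{(1-\eta)\gap-2\eta}
  \qquad\text{and}\qquad
  q=\eta+\frac{1-\eta}{1+\gap}.
\]
\end{theorem}

The proof in \cite{EPN26} compares each LOBPCG step with a step of a simpler
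method and then quotes the bound of Knyazev \& Neymeyr \cite{KN03} for
preconditioned inverse iteration (PINVIT). That bound carries the difficulty.
Its first proof occupies three papers \cite{Ney01,KN03}. A second proof
integrates a gradient flow, and it closes by asking for a textbook-level
argument \cite{KN09}. The simplest proof we know is due to Argentati, Knyazev,
Neymeyr, Ovtchinnikov, \& Zhou \cite{AKNOZ17}. They pose the worst step as a
nonlinear program, verify a constraint qualification, and extract a cubic
polynomial from the Karush--Kuhn--Tucker conditions. Counting its positive
roots confines the worst case to a two-dimensional invariant subspace, which
they then analyze. Other approaches \cite{Ovt06,AKSV24} yield estimates of a
different form.

Our proof needs no comparison method, no worst-case problem, and no reduction
of dimension. All three are replaced by Lemma~\ref{lem:step}, a half-page
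computation with the actual iterates. Complex entries and repeated singular
values require no separate treatment.

Let us also record what is borrowed. The error measure $\Delta$ below and the
rate $q$ are those of \cite{KN03}. The estimate for $v_0$ and the final passage
from $\Delta$ to \eqref{eq:value}--\eqref{eq:vector} follow \cite{EPN26}.
Retaining only the orthogonality and near-orthogonality relations of a line
search is a device used by de Klerk, Glineur, \& Taylor
\cite[sec.~5]{dKGT17} for strongly convex functions, a class that excludes the
Rayleigh quotient. To our knowledge, the new ingredient is the normalization
in Lemma~\ref{lem:step}, which bounds both sides of \eqref{eq:near} in terms of
one weighted average.

\subsection{Roadmap}

Section~\ref{sec:theory} contains the complete proof of
Theorem~\ref{thm:main}. Section~\ref{sec:application}, which that proof does
not use, applies the same technique to the general bounds of
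\cite{KN03,Ney12}.

\section{Theory}\label{sec:theory}

We first derive two consequences of the embedding property
(section~\ref{sec:sketching}), then bound a single step
(section~\ref{sec:step}), and finally iterate (section~\ref{sec:proof}).
Throughout, $\lambda_j\coloneqq\sigma_j^2$ are the eigenvalues of $M$, and
$x_j$ denotes the $j$th coordinate of $x$ in a corresponding orthonormal
eigenbasis. We abbreviate
\[
  a\coloneqq\lambda_n,\qquad
  b\coloneqq\lambda_{n-1}=(1+\gap)a,\qquad
  \Delta(t)\coloneqq\frac{t-a}{b-t}\quad\text{for }t<b.
\]
The function $\Delta$ is increasing, and $q=\eta+(1-\eta)a/b$.

\subsection{Background: Results for sketching}\label{sec:sketching}

Both parts of the next result are known. The first is the sketch-and-solve
bound \cite{PN23}, and the second is a form of Wielandt's inequality
\cite[sec.~7.4]{HJ13}.

\begin{fact}[Initialization and near-orthogonality]\label{fact:sketch}
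Assume \eqref{eq:embedding}. Then
\begin{enumerate}
\item[(i)] $\rho(v_0)\le a(1+\eta)/(1-\eta)$;
\item[(ii)] any vectors $r,r'$ with $r'\perp N^{-1}r$ satisfy \eqref{eq:near}.
\end{enumerate}
\end{fact}

\begin{proof}
For (i), we have
$(1-\eta)\rho(v_0)\le v_0^*Nv_0\le v_{\min}^*Nv_{\min}\le(1+\eta)a$.
For (ii), the eigenvalues of $M^{1/2}N^{-1}M^{1/2}$ lie in
$[(1+\eta)^{-1},(1-\eta)^{-1}]$, so the Hermitian matrix
$E\coloneqq I-(1-\eta^2)M^{1/2}N^{-1}M^{1/2}$ has norm at most $\eta$. Now
apply Cauchy--Schwarz to $r'^*M^{-1}r=(M^{-1/2}r')^*E\,(M^{-1/2}r)$.
\end{proof}

\subsection{Contraction in a single step}\label{sec:step}

The following lemma is the heart of the paper.

\begin{lemma}[Nearly orthogonal residuals]\label{lem:step}
Let $x,x'\ne0$ have Rayleigh quotients $\rho,\rho'$ and residuals $r,r'$.
Suppose that $\rho'\le\rho<b$, that $r'\perp x$, and that \eqref{eq:near}
holds. Then $\Delta(\rho')\le q^2\Delta(\rho)$.
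\end{lemma}

\begin{proof}
The case $\rho'=a$ is trivial, so assume $\rho'>a$. We must show that
$\alpha\le q\beta$, where
\[
  \alpha\coloneqq\sqrt{\frac{\rho'-a}{\rho-a}}
  \qquad\text{and}\qquad
  \beta\coloneqq\sqrt{\frac{b-\rho'}{b-\rho}}\ge1.
\]

\emph{Normalization.} The coordinates $x_n$ and $x_n'$ are nonzero because
$\rho,\rho'<b$. The hypotheses are unaffected when $x$ and $x'$ are multiplied
by nonzero scalars, so we may take $x_n=(\rho-a)^{-1/2}$ and
$x_n'=(\rho'-a)^{-1/2}$. The relations $r\perp x$ and $r'\perp x'$ then read
\[
  \sum_{j<n}(\lambda_j-\rho)|x_j|^2=1=\sum_{j<n}(\lambda_j-\rho')|x_j'|^2.
\]
Thus the nonnegative weights
$p_j\coloneqq\frac12\big[(\lambda_j-\rho)|x_j|^2+(\lambda_j-\rho')|x_j'|^2\big]$,
for $j<n$, sum to one, and
\[
  \mu\coloneqq\sum_{j<n}\frac{p_j}{\lambda_j}\le\frac1b.
\]

\emph{The right-hand side of \eqref{eq:near}.} Since
$M^{-1}r=x-\rho M^{-1}x$ and $r\perp x$,
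\[
  \frac{\dnorm{r}^2}{\rho}=-r^*M^{-1}x
  =\frac1a-\sum_{j<n}\frac{(\lambda_j-\rho)|x_j|^2}{\lambda_j}.
\]
The same identity holds with primes. Averaging the two and using
$\rho'\le\rho$ gives
\begin{equation}\label{eq:rhs}
  \frac{\dnorm{r'}\dnorm{r}}{\rho}
  \le\frac12\bigg(\frac{\dnorm{r}^2}{\rho}+\frac{\dnorm{r'}^2}{\rho'}\bigg)
  =\frac1a-\mu.
\end{equation}

\emph{The left-hand side of \eqref{eq:near}.} In the same way, $r'\perp x$
gives
\[
  \frac{r'^*M^{-1}r}{\rho}=-r'^*M^{-1}x
  =\frac\alpha a-\sum_{j<n}\frac{(\lambda_j-\rho')\overline{x_j'}x_j}{\lambda_j}.
\]
For $j<n$, the ratio
$(\lambda_j-\rho')/(\lambda_j-\rho)=1+(\rho-\rho')/(\lambda_j-\rho)$ is at
most $\beta^2$, because $\lambda_j\ge b$. Hence
$(\lambda_j-\rho')|x_j'||x_j|
 \le\beta\sqrt{\lambda_j-\rho'}\,|x_j'|\cdot\sqrt{\lambda_j-\rho}\,|x_j|
 \le\beta p_j$, and so
\begin{equation}\label{eq:lhs}
  \frac{|r'^*M^{-1}r|}{\rho}\ge\frac\alpha a-\beta\mu.
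\end{equation}

Substitute \eqref{eq:rhs} and \eqref{eq:lhs} into \eqref{eq:near}. Since
$\beta\ge1$ and $\mu\le1/b<1/a$, we conclude that
\[
  \alpha\le\beta a\mu+\eta(1-a\mu)
  \le\beta\big(\eta+(1-\eta)a\mu\big)\le\beta q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\rho_k\coloneqq\rho(v_k)=\norm{Av_k}^2$. The hypothesis on $\eta$ is
equivalent to $(1+\eta)/(1-\eta)<1+\gap$, so Fact~\ref{fact:sketch}(i) gives
\[
  \rho_0<b\qquad\text{and}\qquad
  \Delta(\rho_0)\le\Delta\Big(\frac{1+\eta}{1-\eta}\,a\Big)=C.
\]
The vector $v_{k+1}$ minimizes $\rho$ over the trial space \eqref{eq:trial}.
Therefore $\rho_{k+1}\le\rho_k$, and $v_{k+1}$ is an eigenvector of the
compression of $M$ to that space. In particular, $r(v_{k+1})$ is orthogonal to
both $v_k$ and $N^{-1}r(v_k)$. By Fact~\ref{fact:sketch}(ii),
Lemma~\ref{lem:step} applies to $x=v_k$ and $x'=v_{k+1}$ at every step, whence
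\[
  \Delta(\rho_k)\le Cq^{2k}.
\]
The bound \eqref{eq:value} follows from
$\rho_k-a=(b-\rho_k)\Delta(\rho_k)\le a\cdot\gap\cdot\Delta(\rho_k)$. For
\eqref{eq:vector}, let $\theta\coloneqq\measuredangle(v_k,v_{\min})$.
Expanding $v_k$ in the eigenbasis shows that
$\rho_k\ge a\cos^2\theta+b\sin^2\theta$, which rearranges to
$\tan^2\theta\le\Delta(\rho_k)$. \qed

\section{Application: General preconditioned eigensolvers}
\label{sec:application}

The result quoted in \cite{EPN26} says more than Theorem~\ref{thm:main} needs,
since it covers fixed step sizes and Rayleigh quotients between any two
consecutive eigenvalues. This section shows that our simplification does not
depend on giving up that generality. Following Neymeyr \cite{Ney01}, we regard
a step as a perturbation of inverse iteration. We then average as in
Lemma~\ref{lem:step}.

Here, $M$ is any Hermitian positive definite matrix, with eigenvalues
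$\lambda_1\ge\dots\ge\lambda_n$. The numbers $a<b$ defining $\Delta$ are any
two consecutive distinct eigenvalues.

\begin{proposition}[A family of step sizes]\label{prop:general}
Let $T\in\complex^{n\times n}$ satisfy $\norm{I-M^{1/2}TM^{1/2}}\le\eta<1$,
and let $x\ne0$ have Rayleigh quotient $\rho\in(a,b)$ and residual $r$. For
\[
  0\le c\le c_\star\coloneqq\frac{1-\eta}{2b}+\frac{1+\eta}{2\lambda_1},
\]
the vector $z\coloneqq(1-c\rho)x-Tr$ is nonzero, $\rho(z)<\rho$, and
\[
  \Delta(\rho(z))\le q_c^2\,\Delta(\rho),
  \qquad\text{where }q_c\coloneqq\eta+(1-\eta)\frac{1/b-c}{1/a-c}.
\]
\end{proposition}

\begin{proof}
Since $c\le1/b$, we have $\eta\le q_c<1$. The vector $z$ is nonzero because
$\re r^*z=-\re r^*Tr\le-(1-\eta)\dnorm{r}^2<0$. Let $\sum_-$ and $\sum_+$ run
over the indices with $\lambda_j\le a$ and $\lambda_j\ge b$, respectively. Put
$H\coloneqq M-\rho I$ and
$\norm{y}_\pm^2\coloneqq\sum_\pm|\lambda_j-\rho||y_j|^2$. As $x^*Hx=0$, we may
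scale $x$ so that $\norm{x}_-=\norm{x}_+=1$.

First, we show that
\begin{equation}\label{eq:cone}
  \norm{z}_+\le q_c\norm{z}_-.
\end{equation}
We may assume $\norm{z}_+>0$. Define a test vector $y$ and weights $p_j$ by
\begin{align*}
  y_j&\coloneqq q_cx_j,&
  p_j&\coloneqq(\rho-\lambda_j)|x_j|^2
    &&\text{if }\lambda_j\le a,\\
  y_j&\coloneqq z_j/\norm{z}_+,&
  p_j&\coloneqq\tfrac12(\lambda_j-\rho)(|x_j|^2+|y_j|^2)
    &&\text{if }\lambda_j\ge b,
\end{align*}
so that $\sum_-p_j=\sum_+p_j=1$. Cauchy--Schwarz and the decomposition
$z=\rho(M^{-1}-cI)x+(M^{-1}-T)Hx$ give
\[
  \norm{z}_+-q_c\norm{z}_-\le\re y^*Hz
  \le\rho\re y^*H(M^{-1}-cI)x+\eta\,\dnorm{Hy}\dnorm{Hx}.
\]
With $t_j\coloneqq1/\lambda_j-c$, the arithmetic--geometric mean inequality
yields
\begin{align*}
  \re y^*H(M^{-1}-cI)x
    &\le-q_c\sum\nolimits_-p_jt_j+\sum\nolimits_+p_j|t_j|,\\
  \dnorm{Hy}\dnorm{Hx}
    &\le\sum\nolimits_jp_j\,|1-\rho/\lambda_j|
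     =\rho\Big(\sum\nolimits_-p_jt_j-\sum\nolimits_+p_jt_j\Big).
\end{align*}
Consequently,
\[
  \frac{\norm{z}_+-q_c\norm{z}_-}{\rho}
  \le\sum\nolimits_+p_j\big(|t_j|-\eta t_j\big)
     -\sum\nolimits_-p_j(q_c-\eta)t_j.
\]
Let $K\coloneqq(1-\eta)(1/b-c)$. In the first sum,
$|t_j|-\eta t_j\le\max\{K,(1+\eta)(c-1/\lambda_1)\}=K$ because $c\le c_\star$.
In the second, $(q_c-\eta)t_j\ge(q_c-\eta)(1/a-c)=K$. This proves
\eqref{eq:cone}.

Next, we pass to the Rayleigh quotient. Put $D\coloneqq\Delta(\rho)$ and
$f(\lambda)\coloneqq(\lambda-a)+q_c^2D(\lambda-b)$. The identity
$(\lambda-a)+D(\lambda-b)=(1+D)(\lambda-\rho)$ shows that
\[
  f(\lambda)\le(1+D)(\lambda-\rho)\ \text{ for }\lambda\ge b,\qquad
  f(\lambda)\le q_c^2(1+D)(\lambda-\rho)\ \text{ for }\lambda\le a.
\]
Since $f$ is affine,
\[
  f(\rho(z))\norm{z}^2=\sum\nolimits_jf(\lambda_j)|z_j|^2
  \le(1+D)\big(\norm{z}_+^2-q_c^2\norm{z}_-^2\big)\le0.
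\]
The function $f$ is increasing and $f(\rho)=(1-q_c^2)(\rho-a)>0$, so
$\rho(z)<\rho<b$. Dividing $f(\rho(z))\le0$ by $b-\rho(z)$ completes the proof.
\end{proof}

The two endpoints of the range of $c$ give known results.
\begin{itemize}
\item \textbf{PINVIT.} For $c=0$, we have $z=x-Tr$ and
  $q_0=\eta+(1-\eta)a/b$. This is the Knyazev--Neymeyr bound as stated in
  \cite[Thm.~2.1]{AKNOZ17}.
\item \textbf{Preconditioned steepest descent.} The minimizer of $\rho$ over
  $\spn\{x,Tr\}$ does at least as well as $z$ for every $c$. Taking
  $c=c_\star$ gives Neymeyr's rate \cite[Thm.~1.2]{Ney12},
  \[
    q_{c_\star}=\frac{\kappa+\eta(2-\kappa)}{(2-\kappa)+\eta\kappa},
    \qquad\text{where }\kappa\coloneqq\frac{1/b-1/\lambda_1}{1/a-1/\lambda_1}.
  \]
  With $T=(1-\eta^2)N^{-1}$, it follows that Theorem~\ref{thm:main} also holds
  with the smaller rate $q_{c_\star}$ in place of $q$.
\end{itemize}
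We have proved only the upper bounds here; for their sharpness, see
\cite{KN03,Ney12}.

\section{Conclusion}

The convergence of RLOBPCG follows from two orthogonality relations: each new
residual is orthogonal to the previous iterate and to the previous search
direction. After a suitable normalization, these relations reduce the theorem
to the observation that an average of numbers at most $1/b$ is at most $1/b$.

Two questions lie beyond this argument. First, it does not use the third
relation $r(v_{k+1})\perp v_{k-1}$, so it cannot explain why LOBPCG is faster
than steepest descent in practice. Second, like the analysis in \cite{EPN26},
it requires $\rho(v_0)<b$, which ties the distortion of the embedding to the
singular value gap.

\end{document}
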